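\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\begin{document}

\title{The Round Complexity of Distributed Optimization in Multi-Cluster Networks Multiplies Across Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-cluster optimization problem has two levels: the agents of each cluster agree on a decision in $\mathbb{R}^M$, and the clusters jointly satisfy $B$ affine constraints. Nested methods pay the product of the costs of the two levels, and single-loop methods are designed in the hope of paying less. We prove that, in the worst case, no algorithm pays substantially less. For every fixed $\eta>0$, we construct problems that take $\widetilde O(\sqrt M)$ rounds without the coupling and $\widetilde O(\sqrt B)$ rounds when each cluster acts as one agent, but require $(MB)^{1/2-\eta}$ rounds as they stand. The exponent $1/2$ is attained. The lower bound holds for all randomized protocols, even with all-to-all broadcast and messages of quasi-polynomial length. It follows from a theorem on chains: $n$ agents, each sharing only polylogarithmically many variables with the next, can require $n^{1/2-\eta}$ rounds. With $n^{o(1)}$ shared variables, they can require $n^{1/2-o(1)}$ sequential forward and backward sweeps. In this model, neither hierarchical decomposition nor approximate dynamic programming can improve the square-root exponent of interior-point methods.
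\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Large distributed optimization problems are often organized in clusters. The members of a cluster share a detailed decision, while different clusters interact through a few quantities, such as power exchanges or shared resources. The classical solution method is nested. An outer loop coordinates the clusters, and each outer step calls an inner loop in which every cluster solves its own problem. The numbers of iterations multiply, once for each level of the hierarchy.

Wang and Hu \cite{wang} formulated a two-level problem with consensus inside the clusters and affine coupling across them. Their cluster-based dual proximal gradient (CDPG) algorithm advances both levels in a single loop and has an ergodic $O(1/T)$ dual rate. This raises a basic question about the architecture itself. \emph{Can the work inside the clusters overlap with the work across them, so that the costs of the levels add instead of multiplying?}

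There is good reason to expect so. The outside world sees a cluster only through a convex function of a few variables, and the cluster can refine its description of that function while coordination proceeds. For unconstrained quadratic costs, one Schur complement describes it exactly. Applied recursively, a positive answer would solve a chain of $n$ agents with $d$-dimensional interfaces in $\mathrm{poly}(d,\log n)$ rounds. We show that the answer is negative for general convex costs, and we determine the correct exponent.

\subsection{Literature Review}

Multi-cluster methods with sequentially updating leaders appear in \cite{guo}. Besides CDPG, single-loop schemes include the hierarchical ADMM of \cite{nguyen}, which replaces nested solves by one downward and one upward pass. In several oracle models, the cost of accurate inner solves can provably be avoided \cite{lan16,fomin}.

Without assumptions on conditioning, interior-point methods take $\widetilde O(\sqrt D)$ iterations, where $D$ is the total dimension of the local problems \cite{nn,renegar}. On chains and trees, an iteration is one sweep of message passing \cite{rao,pakazad}. Small separators give nearly linear total running time for linear programs \cite{dly}. Nearly linear total numbers of oracle calls and bits are known for components of small dimension \cite{dong,ghadiri}. These results reduce the total work, but not the square-root number of sequential steps.

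Published lower bounds do not explain this barrier. Those in \cite{arjevani,scaman,yarmoshik}, some of which are products of condition numbers, restrict the algorithm to span-type operations. Their quadratic instances can be transmitted in one matrix-sized message. The parallel oracle bounds of Nemirovski \cite{nemirovski} and Bubeck \emph{et al.} \cite{bubeck}, of orders $D^{1/3}$ and $D^{1/2}$ up to logarithms, hide a single function of all the variables. The closest work for unrestricted protocols is that of Assadi, Karpov, and Zhang \cite{assadi}. They show that solving a planar linear program with $m$ constraints in $R$ rounds takes $m^{\Omega(1/R)}$ bits, which forces at most logarithmically many rounds.

This paper makes three contributions.
\begin{itemize}
\item For the problem of \cite{wang}, we prove that the intra-cluster and inter-cluster round complexities multiply (Theorem~\ref{th2}). Two agents per cluster suffice, and no restriction is placed on local computation.
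\item We prove that the exponent $1/2$ is optimal on chains with polylogarithmic interface dimension, and also for sequential sweeps when the dimension is $n^{o(1)}$ (Theorem~\ref{th1}). To our knowledge, no lower bound polynomial in the chain length was known for unrestricted protocols in either regime.
\item We give a composition rule for convex programs that multiplies their sequential depth while keeping both the interface and the error amplification small (Lemma~\ref{compose}). This is the main technical step.
\end{itemize}

Several ingredients are classical. The source of hardness is pointer chasing \cite{nw}. The routing uses codes with small pairwise overlap, as in \cite{ks}, and the use of redundant copies to control error goes back to \cite{vn}. The matching upper bound is the standard barrier method.

Section~\ref{s2} collects the tools and Section~\ref{s3} defines the model. Section~\ref{s4} gives the construction and the theorems, Section~\ref{s5} gives two applications, and Section~\ref{s6} states what remains open. The proofs are in the Appendix.

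\section{Preliminaries}\label{s2}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$. Norms, distances, and Lipschitz constants are Euclidean, and $\conv$ is the convex hull. The distance to a nonempty convex set is convex and $1$-Lipschitz. The symbol $\widetilde O$ hides logarithmic factors. Entropy is measured in nats.

\subsection{Self-Concordant Barriers}

\begin{Lemma}[\cite{nn}, {\cite[Sec.~2.4]{renegar}}]\label{barrier}
Every convex body in $\mathbb{R}^m$ has a self-concordant barrier with parameter $O(m)$. Let $\psi$ be a barrier with parameter $\nu$ for a convex body $Z$, and suppose that $\mathbf z^0-\theta(Z-\mathbf z^0)\subseteq Z$ for some $\mathbf z^0\in Z$ and $\theta\in(0,1]$. Starting at $\mathbf z^0$, short-step path following minimizes a linear function over $Z$, up to $\epsilon$ times its range, in $O(\sqrt\nu\log\frac{2\nu}{\theta\epsilon})$ Newton steps.
\end{Lemma}

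\subsection{Pointer Chasing}

A \emph{table} is a map from $[P]$ to $[P]$. Suppose that finitely many independent, uniformly random tables $G_\tau$ are divided among some parties. Consider the walk
\begin{equation}\label{walk}
J_0=1,\qquad J_t=G_{\tau_t}(J_{t-1}),\quad t\in[T],
\end{equation}
where $\tau_t$ is a fixed function of $J_0,\dots,J_{t-1}$. Let $o_t$ be the owner of table $\tau_t$. We need the following variant of the bound of Nisan and Wigderson \cite{nw}.

\begin{Lemma}\label{chase}
Let the parties run a deterministic broadcast protocol with a fixed sequence of speakers and $L_0$ bits in total. Suppose that, for every walk, consecutive owners are different and $(o_1,\dots,o_T)$ is not a subsequence of the speaker sequence. Then any function of the transcript equals $J_T$ with probability at most
\[
\frac1P+T\sqrt{\frac{L_0+T\ln P}{P}}.
\]
\end{Lemma}

Appendix~\ref{pchase} contains the proof.

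\section{Problem Formulation}\label{s3}

\subsection{Network Model}

Each agent knows its own cost function. The dimensions, the cluster structure, and the coupling constraints are public. Local computation is unlimited, and the agents may share random bits.

In a \emph{round}, all agents simultaneously broadcast $L$ bits each. A message may be any function of the sender's cost and all earlier messages. In a \emph{sweep}, agents $1,\dots,n$ broadcast $L$ bits one after another, and then do so again in the reverse order. Each speaker hears all earlier speakers, so a sweep can simulate a round. The output is a function of the transcript and the shared random bits. A protocol must succeed with probability at least $2/3$ on every instance.

\begin{Remark}
Broadcast simulates communication on any graph. The model therefore includes neighbor-only methods such as CDPG, methods with leaders, and methods with a central coordinator. Our lower bounds allow messages containing any polynomial number of vectors, matrices, or cuts, at any polynomial precision.
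\end{Remark}

\subsection{The Optimization Problem}

There are $N$ clusters. Cluster $i$ has $n_i$ agents and a common decision $\mathbf x_i\in\mathbb R^M$. The problem of \cite{wang} is
\begin{align*}
\mathrm{(P1)}\quad \min_{\mathbf x}\quad&\sum_{i=1}^N\sum_{j=1}^{n_i}\big(f_{ij}(\mathbf x_i)+g_{ij}(\mathbf x_i)\big)\\
\text{subject to}\quad&\mathbf A\mathbf x\le\mathbf b,
\end{align*}
where $\mathbf A\in\mathbb R^{B\times NM}$ and agent $(i,j)$ knows $f_{ij}$ and $g_{ij}$.

\begin{Assumption}\label{a1}
Each $f_{ij}$ is strongly convex and each $g_{ij}$ is convex. Both are closed. Their sum has domain $[-1,1]^M$ and is $1$-Lipschitz there.
\end{Assumption}

\begin{Assumption}\label{a2}
Some $\mathbf x\in(-1,1)^{NM}$ satisfies $\mathbf A\mathbf x\le\mathbf b$.
\end{Assumption}

These conditions imply the assumptions on costs and constraints in \cite{wang}. An \emph{$\epsilon$-solution} has cost at most $\epsilon$ above the optimum and satisfies $\mathbf A\mathbf x\le\mathbf b+\epsilon\mathbf 1$.

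We reach (P1) through the chain problem
\[
\mathrm{(P2)}\quad\min_{\mathbf z_0,\dots,\mathbf z_n\in[-1,1]^d}\ \sum_{k=1}^n\ell_k(\mathbf z_{k-1},\mathbf z_k).
\]
Here agent $k$ knows $\ell_k$, which is convex and $1$-Lipschitz. An $\epsilon$-solution of (P2) is a feasible point with cost at most $\epsilon$ above the optimum.

\section{Main Result}\label{s4}

We encode a walk of $T$ steps in a chain of about $T^2$ agents. The difficulty is that a convex program admits mixtures of walks. A small weight on a wrong walk can mask a further error, and these errors can grow exponentially in $T$. The construction routes wrong walks away from the correct one.

\subsection{Convex Verifiers}

Let $P\ge3$ and $0<\delta\le1/12$, and put $w=\lceil12\delta^{-2}\ln P\rceil$. Choose unit vectors $\mathbf v_p,\mathbf v_{pq}\in\mathbb R^w$, for $p,q\in[P]$, whose pairwise inner products lie in $[-\delta,\delta]$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

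A \emph{wire} is a variable $\mathbf u=(u_0,\mathbf u_1,\mathbf u_2)\in\mathbb R^{1+w+w}$. The claim that $p$ is mapped to $q$ is encoded by
\[
\mathbf e_{pq}=(1,\mathbf v_p,\mathbf v_{pq}).
\]
Define the linear functionals
\[
\alpha_p(\mathbf u)=u_0-\mathbf v_p^\top\mathbf u_1,\qquad
\beta_{pq}(\mathbf u)=\mathbf v_p^\top\mathbf u_1-\mathbf v_{pq}^\top\mathbf u_2.
\]
Both have norm $\sqrt2$. Hence $\beta_{pq}-a\alpha_p$ is $3$-Lipschitz for $a\in[0,1]$.

Consider a mixture $\mathbf u=\sum y_{p'q'}\mathbf e_{p'q'}$ with $y\ge0$. Relative to $(p,q)$, its \emph{foreign weight} is $U=\sum_{p'\ne p}\sum_{q'}y_{p'q'}$ and its \emph{wrong weight} is $W=\sum_{q'\ne q}y_{pq'}$. Evaluating the functionals term by term gives
\begin{equation}\label{mix}
|\alpha_p(\mathbf u)-U|\le\delta U,\qquad
|\beta_{pq}(\mathbf u)-W|\le\delta W+2\delta U.
\end{equation}

\begin{Definition}
Let $\Phi(\mathbf u,\bm\xi)\ge0$ be a convex function of a wire $\mathbf u$, called the port, and of internal wires $\bm\xi$. It is an \emph{$(a,\Gamma)$-verifier} of $F:[P]\to[P]$ if the following conditions hold.
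\begin{itemize}
\item[(V1)] $\Phi(\mathbf 0,\mathbf 0)=0$. For every $p$, there is a $\bm\xi$ with entries in $[-1,1]$ such that $\Phi(\mathbf e_{pF(p)},\bm\xi)=0$.
\item[(V2)] For all $p$, $\mathbf u$, and $\bm\xi$,
\[
\beta_{pF(p)}(\mathbf u)\le a\,\alpha_p(\mathbf u)+\Gamma\,\Phi(\mathbf u,\bm\xi).
\]
\end{itemize}
\end{Definition}

The parameter $a$ measures how much wrong weight can hide behind one unit of foreign weight.

\begin{Lemma}\label{table}
If $3\delta\le a\le1$ and $\Gamma\ge3$, then
\begin{equation}\label{leaf}
\Phi(\mathbf u)=\dist\big(\mathbf u,\conv(\{\mathbf 0\}\cup\{\mathbf e_{pF(p)}:p\in[P]\})\big)
\end{equation}
is an $(a,\Gamma)$-verifier of $F$.
\end{Lemma}

Appendix~\ref{ptable} contains the proof.

\subsection{Composition Behind a Single Port}

Let $S\ge4$ be even. Set
\[
\Lambda=\lceil2\ln P\rceil,\qquad Q=60S,\qquad K=SrQ,
\]
where $r\in[8\Lambda]$ will be chosen later. Assign to each $p\in[P]$ a word $\chi(p)\in[Q]^{S\times r}$ so that the words of distinct symbols agree in at most $\Lambda$ positions. Such words exist because two independent uniform words agree in $\Lambda$ or more positions with probability at most
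\[
\binom{Sr}{\Lambda}Q^{-\Lambda}\le(8e/60)^\Lambda\le P^{-2}.
\]

We combine $K$ verifiers $\Phi_{sic}$, indexed by a stage $s\in[S]$, a repetition $i\in[r]$, and a copy $c\in[Q]$. Their ports are $\mathbf u_{sic}$, and the new port is $\mathbf u$. Each tuple $(q_0,\dots,q_S)\in[P]^{S+1}$ defines a point by
\[
\mathbf u=\mathbf e_{q_0q_S},\qquad
\mathbf u_{sic}=\begin{cases}\mathbf e_{q_{s-1}q_s}&\text{if }c=\chi_{si}(q_0),\\ \mathbf 0&\text{otherwise.}\end{cases}
\]
The \emph{router} $\mathcal R$ is the convex hull of these points and the origin. It is public, since it involves no table. Define
\begin{equation}\label{comp}
\Phi=\dist\big((\mathbf u,(\mathbf u_{sic})),\mathcal R\big)+\sum_{s,i,c}\Phi_{sic}(\mathbf u_{sic},\bm\xi_{sic}).
\end{equation}

\begin{Lemma}\label{compose}
Let each $\Phi_{sic}$ be an $(a,\Gamma)$-verifier of $F_{sic}$, where $3\delta\le a\le1/(4S)$ and $\Gamma\ge4S$. Suppose that either $r=1$ or $F_{sic}$ depends only on $s$. Define $F(p)=p_S$, where
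\begin{equation}\label{path}
p_0=p,\qquad p_s=F_{s,1,\chi_{s1}(p)}(p_{s-1}).
\end{equation}
Then \eqref{comp} is an $(a',2\Gamma)$-verifier of $F$ whenever
\[
4a\Lambda/r+3\delta\le a'\le1.
\]
\end{Lemma}

Appendix~\ref{pcompose} contains the proof.

\begin{Example}
Take $r=8\Lambda$, $a=1/(4S)$, and $\delta=a/6$. Then $a'=a$ is allowed. One composition multiplies the number of sequential lookups by $S$ and the number of terms by about $480\Lambda S^2$, while the port dimension and $a$ stay unchanged.
\end{Example}

The route depends only on the entry symbol $q_0$. A foreign tuple therefore meets the correct one at most $\Lambda$ times, however it chooses its later symbols. Each verifier also receives its claim as one encoded pair. This prevents two tuples from exchanging their outputs when they meet.

\subsection{The Hard Chain}

Start with verifiers \eqref{leaf} and apply \eqref{comp} through $h\ge1$ levels. The resulting terms form a $K$-ary tree, with tables at the leaves and routers at the other nodes. Evaluating the composed map at $1$ is a walk \eqref{walk} of length $T=S^h$. Indeed, the table used at each step is determined by the symbols with which the enclosing verifiers were entered.

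Attach to the top port the source term
\[
\dist\big(\mathbf u,\conv\{\mathbf e_{1q}:q\in[P]\}\big).
\]
List the source first and then the other terms in depth-first preorder. Below each lowest router, list the leaves with odd $s$ before those with even $s$.

\begin{Lemma}\label{chain}
Suppose that the top verifier is an $(a,\Gamma)$-verifier with $a\le1$. For every $n\ge2K^h$, there is an instance of (P2) with $d=hK(2w+1)$ that has the following properties.
\begin{itemize}
\item If the $k$th listed term is a leaf, then $\ell_k$ depends only on that leaf's table. All other costs are public.
\item The optimal value is zero.
\item A fixed map recovers $J_T$ from every feasible point of cost at most $1/(10d(\Gamma+3))$.
\end{itemize}
\end{Lemma}

Appendix~\ref{pchain} contains the proof.

\subsection{Complexity Analysis}

We first record the classical upper bound in our model.

\begin{Lemma}\label{upper}
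Let $X$ be a public nonempty compact convex subset of a cube $[-1,1]^m$. Suppose that agent $k$ has a convex cost that depends on $d_k\ge1$ publicly known coordinates and is $1$-Lipschitz on the cube. Put $D=\sum_kd_k$. For $\epsilon\in(0,1/2)$, a point of $X$ with total cost within $\epsilon$ of the minimum over $X$ can be found in $O(\sqrt D\log(D/\epsilon))$ rounds, with messages of $\mathrm{poly}(D,\log(1/\epsilon))$ bits.
\end{Lemma}

Appendix~\ref{pupper} contains the proof. In particular, (P2) can be solved in $O(\sqrt{nd}\log(nd/\epsilon))$ rounds. Our first theorem shows that the exponent of $n$ is optimal.

\begin{Theorem}\label{th1}
Fix $\eta\in(0,1/2)$ and $C\ge1$, and let $n$ be sufficiently large. Consider protocols that find $n^{-\eta}$-solutions of (P2) with message length $L=\lfloor2^{(\log_2n)^C}\rfloor$.
\begin{enumerate}
\item For some $d=(\log n)^{O(C/\eta)}$, every such protocol needs at least $n^{1/2-\eta}$ rounds. This remains true if the agents are merged into two suitably chosen coalitions, each of which knows all its members' costs and broadcasts $nL$ bits per round.
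\item For some $d=\exp(O(\sqrt{\log n\log\log n}))$, every such protocol needs at least
\[
\sqrt n\,\exp\big(-O(\sqrt{\log n\log\log n})\big)
\]
sweeps.
\end{enumerate}
\end{Theorem}

Appendix~\ref{pth1} contains the proof. Cutting the chain into segments gives the result for multi-cluster networks.

\begin{Theorem}\label{th2}
For every $\eta\in(0,1/2)$ and $C\ge1$, there is a constant $c_0$ with the following property. Let $MB$ be sufficiently large, let $\min\{M,B\}\ge(\log MB)^{c_0}$, and set $\epsilon=(MB)^{-3}$. There is a family of instances of (P1), satisfying Assumptions~\ref{a1} and \ref{a2}, with $N\le B$ and two agents per cluster, for which the following statements hold.
\begin{enumerate}
\item Every protocol with messages of at most $2^{(\log_2MB)^C}$ bits needs at least $(MB)^{1/2-\eta}$ rounds to find $\epsilon$-solutions.
\item If the coupling constraints are deleted, then $O(\sqrt M\log MB)$ rounds suffice.
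\item If the two agents of each cluster are merged, then $O(\sqrt B\log MB)$ rounds suffice.
\end{enumerate}
Moreover, $O(\sqrt{MB}\log MB)$ rounds suffice for every instance that satisfies the assumptions and has $N\le B$ and two agents per cluster. All these upper bounds use messages of $\mathrm{poly}(MB)$ bits.
\end{Theorem}

Appendix~\ref{pth2} contains the proof.

\begin{Remark}
The hard costs have descriptions much longer than a message. This is necessary in any model with unlimited local computation, since otherwise the agents could broadcast their costs in one round. The theorems therefore do not rule out faster methods for costs with short descriptions, such as the simple-structured examples in \cite{wang}.
\end{Remark}

\section{Motivating Applications}\label{s5}

The results concern all algorithms in the model, so we give consequences rather than simulations.

\subsection{Hierarchies of Arbitrary Depth}

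Let $n=m_1\cdots m_H$, with every $m_j\ge2$. Group the hard chain into clusters of $m_1$ consecutive agents, group these into clusters of $m_2$ consecutive clusters, and so on. Every cluster shares at most $2d$ variables with the rest of the network.

If the children of a level-$j$ cluster were single agents, Lemma~\ref{upper} would solve its problem, for fixed boundary values, in $\widetilde O(\sqrt{m_j})$ rounds. By Theorem~\ref{th1}, the full hierarchy needs
\[
\prod_{j=1}^Hm_j^{1/2-\eta}
\]
rounds. For binary nesting, this is $2^{(1/2-\eta)H}$, although all interfaces have dimension polynomial in $H$. A downward and upward pass takes $O(H)$ rounds. Single-loop hierarchical methods therefore need exponentially many passes in the depth on these instances.

\subsection{Multi-Period Dispatch with Storage}

Interpret $\mathbf z_k$ as a vector of storage levels and $\ell_k$ as the operating cost in period $k$. Dynamic programming on a grid solves (P2) in one sweep, with messages of $(nd/\epsilon)^{O(d)}$ bits. Dual dynamic programming replaces these tables by cuts and repeats the sweep \cite{lan22,barros}.

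Part 2 of Theorem~\ref{th1} limits every such replacement. Suppose that each period passes on a summary of quasi-polynomial length, whether it consists of cuts, a quadratic model, or a learned value function. Then $n^{1/2-o(1)}$ sweeps are necessary for some problems with state dimension $n^{o(1)}$. The barrier method attains this exponent.

\section{Conclusion}\label{s6}

For general convex costs, the round complexities of the levels of a multi-cluster network multiply in the worst case. Small interfaces do not improve the square-root exponent, even on a chain and even with sequential sweeps. We have not determined the optimal dependence on $\log(1/\epsilon)$. The case of constant interface dimension with subpolynomial message length also remains open.

\appendix

\subsection{Proof of Lemma \ref{chase}}\label{pchase}

Append enough empty turns of all the parties to the speaker sequence, and augment the protocol as follows. Initially, $J_0$ is public. After $J_{t-1}$ has been announced, $o_t$ announces $J_t$ at the start of its next turn. The original messages are unchanged.

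Let $\Pi_t$ be the augmented transcript just before $J_t$ is announced. By the subsequence hypothesis, $\Pi_T$ contains the whole original transcript. Each $\Pi_t$ has entropy at most $H_0=L_0+T\ln P$.

Conditioned on any transcript prefix, the inputs of the parties are independent. The conditional law of a party's input changes only when that party speaks. Both facts follow by induction, because each message imposes a condition on its sender's input alone.

Let $\Delta_t$ be the expected total variation distance between the law of $J_t$ given $\Pi_t$ and the uniform law. Since $o_1$ has not spoken in $\Pi_1$, we have $\Delta_1=0$.

Fix a value $\pi$ of $\Pi_t$. Let $\tau(p)$ be the next table if $J_t=p$. Let $\theta_p(\pi)\in[0,1]$ be the distance from uniform of $G_{\tau(p)}(p)$ given $\pi$. The party $o_{t+1}$ does not speak between $\Pi_t$ and $\Pi_{t+1}$. Consequently,
\begin{align*}
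\Delta_{t+1}&=\mathbb E\sum_p\Pr(J_t=p\mid\Pi_t)\,\theta_p(\Pi_t)\\
&\le\Delta_t+\mathbb E\,\frac1P\sum_p\theta_p(\Pi_t).
\end{align*}

The law of all the tables given $\pi$ has relative entropy $\ln(1/\Pr(\pi))$ with respect to the uniform product law. This is at least the sum of the relative entropies of the $P$ distinct entries $G_{\tau(p)}(p)$. Pinsker's and Jensen's inequalities give
\[
\mathbb E\,\frac1P\sum_p\theta_p(\Pi_t)\le\sqrt{\frac{H_0}{2P}}.
\]
Thus $\Delta_T\le T\sqrt{H_0/P}$. Any function of $\Pi_T$ equals $J_T$ with probability at most $1/P+\Delta_T$. \hfill$\square$

\subsection{Proof of Lemma \ref{table}}\label{ptable}

Condition (V1) is immediate. Let $\bar{\mathbf u}$ be the point of the polytope nearest to $\mathbf u$. It is a mixture with $W=0$ relative to $(p,F(p))$. By \eqref{mix},
\[
\beta_{pF(p)}(\bar{\mathbf u})\le2\delta U\le a(1-\delta)U\le a\,\alpha_p(\bar{\mathbf u}).
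\]
Replacing $\bar{\mathbf u}$ by $\mathbf u$ changes $\beta_{pF(p)}-a\alpha_p$ by at most $3\Phi(\mathbf u)$. This gives (V2). \hfill$\square$

\subsection{Proof of Lemma \ref{compose}}\label{pcompose}

Fix $p$, and let $p_0,\dots,p_S$ be given by \eqref{path}. Call the copies $(s,i,\chi_{si}(p))$ \emph{selected}. By hypothesis, the map of every selected copy at stage $s$ sends $p_{s-1}$ to $p_s$.

For (V1), take the router point of the tuple $(p_0,\dots,p_S)$. Each selected copy receives a correct pair, and every other copy receives zero. Hence all terms can be made zero with entries in $[-1,1]$. The all-zero assignment also has zero cost.

For (V2), fix arbitrary wire values. Let $\rho$ be the router term in \eqref{comp}, and let $\Psi$ be the sum of the other terms. Write the nearest point of $\mathcal R$ as a nonnegative combination of tuple points, and mark its wires with a bar. Each barred wire is within $\rho$ of the original wire. We use the following total weights of tuples:
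\begin{itemize}
\item $U$ is the weight of those with $q_0\ne p$;
\item $U_{si}$ is the weight of those with $q_0\ne p$ and $\chi_{si}(q_0)=\chi_{si}(p)$;
\item $W_s$ is the weight of those with $q_0=p$ and $(q_0,\dots,q_s)\ne(p_0,\dots,p_s)$.
\end{itemize}
Then $W_0=0$, and the agreement bound on $\chi$ gives
\begin{equation}\label{overlap}
\sum_{s,i}U_{si}\le\Lambda U.
\end{equation}

Consider the selected copy at $(s,i)$, and let $\Psi_{si}$ be its cost. Its barred port is a mixture. Let $U'$ and $W'$ be its foreign and wrong weights relative to $(p_{s-1},p_s)$.

Every tuple that starts at $p$ and first leaves the correct path at stage $s$ contributes to $W'$. A tuple that contributes to $U'$ either starts at $p$ and has already left the path, or is counted in $U_{si}$. Therefore,
\begin{equation}\label{weights}
W'\ge W_s-W_{s-1},\qquad U'\le W_{s-1}+U_{si}.
\end{equation}

Apply (V2) to this copy, move to the barred port, and use \eqref{mix}. This gives
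\[
(1-\delta)W'-2\delta U'\le a(1+\delta)U'+\Gamma\Psi_{si}+3\rho.
\]
Since $\delta\le a/3$ and $\delta\le1/12$, it follows that
\[
W'\le2aU'+\tfrac{12}{11}(\Gamma\Psi_{si}+3\rho).
\]
Substitute \eqref{weights} and average over $i\in[r]$ to obtain
\begin{align*}
W_s\le{}&(1+2a)W_{s-1}+\frac{2a}{r}\sum_iU_{si}\\
&+\frac{12}{11}\Big(\frac\Gamma r\sum_i\Psi_{si}+3\rho\Big).
\end{align*}
We have $(1+2a)^S\le\sqrt e$. Iterating and using \eqref{overlap},
\begin{equation}\label{total}
W_S\le\sqrt e\Big(\frac{2a\Lambda}{r}U+\frac{12}{11}(\Gamma\Psi+3S\rho)\Big).
\end{equation}

Relative to $(p,F(p))$, the barred outer port has foreign weight $U$ and wrong weight at most $W_S$. By \eqref{mix}, $0\le U\le\frac{12}{11}\alpha_p(\bar{\mathbf u})$. Since $\frac{13}{11}\sqrt e<2$, \eqref{mix} and \eqref{total} give
\begin{align*}
\beta_{pF(p)}(\bar{\mathbf u})&\le\tfrac{13}{12}W_S+2\delta U\\
&\le(4a\Lambda/r+3\delta)\,\alpha_p(\bar{\mathbf u})+2\Gamma\Psi+6S\rho\\
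&\le a'\alpha_p(\bar{\mathbf u})+2\Gamma\Psi+6S\rho.
\end{align*}
Moving from $\bar{\mathbf u}$ to $\mathbf u$ adds at most $3\rho$. Finally, $6S+3\le2\Gamma$ and $\Phi=\Psi+\rho$, which proves (V2). \hfill$\square$

\subsection{Proof of Lemma \ref{chain}}\label{pchain}

Each wire occurs in exactly two terms, a parent at position $k$ and a child at position $k'>k$. Place a copy of this wire in each of $\mathbf z_k,\dots,\mathbf z_{k'-1}$. The parent uses the first copy and the child uses the last. At each position $l$ with $k<l<k'$, add as a penalty the distance between its copies in $\mathbf z_{l-1}$ and $\mathbf z_l$.

The state $\mathbf z_1$ holds only the top port. For $l>1$, preorder ensures that the parent of every wire in $\mathbf z_l$ is a router on the path from the root to term $l$. There are at most $h$ such routers, each with $K$ children. Thus $d=hK(2w+1)$ coordinates suffice.

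The term and the penalties at one position have total Lipschitz constant at most $1+\sqrt2\,hK\le d$. Let $\ell_l$ be their sum divided by $d$. Give any remaining agents zero cost. The dependence on the tables is as claimed, and (V1) supplies a feasible point of cost zero.

Now take a point of cost at most $1/(10d(\Gamma+3))$, and give each wire the value of its first copy. This changes only the port of each child term. By the triangle inequality, the resulting increase is at most the sum of that wire's penalties. The source and the top verifier therefore have total cost at most $\gamma=1/(10(\Gamma+3))$.

The top port $\mathbf u$ is within $\gamma$ of a convex combination of the vectors $\mathbf e_{1q}$. Hence
\[
\alpha_1(\mathbf u)\le2\gamma,\quad \mathbf v_1^\top\mathbf u_1\ge1-\gamma,\quad\|\mathbf u_2\|\le1+\gamma.
\]
By (V2),
\[
\mathbf v_{1J_T}^\top\mathbf u_2\ge1-(\Gamma+3)\gamma=0.9.
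\]
No other $q$ satisfies $\mathbf v_{1q}^\top\mathbf u_2\ge0.9$, because two such indices would give $1.8\le\sqrt{2+2\delta}\,(1+\gamma)$, which is false. This identifies $J_T$ without using any table. \hfill$\square$

\subsection{Proof of Lemma \ref{upper}}\label{pupper}

Project out the coordinates on which no cost depends, so that $\dim X\le D$. We may assume that $X$ is not a single point. Agent $k$ extends its cost to a convex $1$-Lipschitz function $\phi_k$ on $\mathbb R^{d_k}$ and subtracts a constant so that $\phi_k(\mathbf 0)=0$. Define
\[
Z_k=\{(\mathbf y,t):\|\mathbf y\|_\infty\le2,\ \phi_k(\mathbf y)\le t\le4D\}.
\]
We minimize $\sum_kt_k$ subject to $\mathbf x\in X$ and $(\mathbf x^{(k)},t_k)\in Z_k$, where $\mathbf x^{(k)}$ consists of the coordinates of agent $k$. In the affine hull of this set, the sum $\psi$ of the barriers of $X$ and the $Z_k$ has parameter $O(D)$.

Start at the centroid of $X$, with every $t_k=3D$. Each $Z_k$ has diameter $O(D)$ and contains the unit ball about its starting point. A convex body has symmetry coefficient at least the reciprocal of its dimension about its centroid. Thus Lemma~\ref{barrier} applies with $\theta=\Omega(1/D)$ and objective range $O(D^2)$. It gives $R=O(\sqrt D\log(D/\epsilon))$ Newton steps. For each step, the agents broadcast the gradients and Hessians of their barriers, and everyone computes the same update.

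It remains to check finite precision. Path following maintains a linear term $\mathbf c$ such that $\mathbf c+\nabla\psi$ has dual local norm at most $1/10$. It changes $\mathbf c$ by at most $1/10$ in that norm. An exact Newton step then reduces the residual from $1/5$ to at most $1/16$. By self-concordance, an error of $1/100$ in the step, measured in the local norm, leaves the residual below $1/10$.

Initially, each agent's Hessian has eigenvalues between $1/\mathrm{poly}(D)$ and $\mathrm{poly}(D)$. Every step has local norm at most $0.21$, so it changes these bounds by at most a factor of two. The gradients have dual local norm $O(\sqrt D)$. Hence $O(R+\log D)$ bits per entry suffice to compute the steps and the local norms to the required accuracy. \hfill$\square$

\subsection{Proof of Theorem \ref{th1}}\label{pth1}

Set $P=n^4L$, so that $\Lambda=O((\log n)^C)$. In both parts, $h$ is the largest integer with $2K^h\le n$, and the leaves have $\Gamma=4S$. The top verifier then has $\Gamma=4S\,2^h$, and $T=S^h\le\sqrt n$.

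The parameter choices below give $d\,\Gamma=n^{o(1)}$. By Lemma~\ref{chain}, an $n^{-\eta}$-solution determines $J_T$ when $n$ is large. For $L_0\le TnL$, the bound in Lemma~\ref{chase} is at most
\begin{equation}\label{small}
\frac1P+\sqrt{\frac{T^3(nL+\ln P)}{n^4L}}=o(1).
\end{equation}
Against random tables, the random bits of a protocol can be fixed without decreasing its average success probability. It therefore suffices to treat deterministic protocols.

\emph{1) Parallel rounds.} Let $S$ be the least even integer that is at least $(480\Lambda)^{1/\eta}$. Take $r=8\Lambda$, $a=1/(4S)$, and $\delta=a/6$.

Every leaf has a stage address $(s_h,\dots,s_1)$, read from the root downward. Draw one independent table for each address, and give it to all leaves with that address. Inductively, the map of each verifier depends only on its stage address. Lemma~\ref{compose} thus applies at every level with $a'=a$.

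We have $K=480\Lambda S^2\le S^{2+\eta}$ and $w=O(S^2\Lambda)$. Hence $d=(\log n)^{O(C/\eta)}$ and $h=O(\log n/\log\log n)$. For large $n$,
\[
T\ge\Big(\frac n{2K}\Big)^{1/(2+\eta)}\ge2n^{1/2-\eta}.
\]

Put the leaves with odd $s_1$ in the first coalition and all other agents in the second. Since $S$ is even, the owners alternate along the walk. A protocol with $R<T/2$ rounds can be simulated with $2R<T$ turns and at most $TnL$ bits. Lemma~\ref{chase} and \eqref{small} show that it succeeds with probability $o(1)$.

\emph{2) Sequential sweeps.} Let $S$ be the least even integer that is at least $\exp(\sqrt{\ln n\ln\ln n})$. Take $r=1$, so that $K=60S^2$, and give every leaf an independent table. Set
\[
\delta=\frac{(5\Lambda)^{-h}}{12S},\qquad a_j=3\delta(5\Lambda)^j,\quad0\le j\le h.
\]
Then $3\delta\le a_j\le1/(4S)$, and $4\Lambda a_j+3\delta\le a_{j+1}$ for $j<h$. Lemmas~\ref{table} and \ref{compose} give parameter $a_j$ at height $j$.

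Here $h=O(\sqrt{\log n/\log\log n})$. Thus $1/\delta$, $d$, and $\Gamma$ are all $\exp(O(\sqrt{\log n\log\log n}))$, and
\[
T\ge\sqrt{\frac{n}{2K\,60^h}}=\sqrt n\,\exp\big(-O(\sqrt{\log n\log\log n})\big).
\]

Treat each agent as a party. Consecutive lookups have different owners. Since $S\ge4$, any five consecutive lookups include three consecutive ones below the same lowest router. The stages of these three alternate in parity. Odd stages are listed before even stages, so their positions in the chain are not monotone.

A forward or backward pass can therefore match at most four consecutive owners. If $R<T/8$, the owner sequence is not a subsequence of the speakers in $R$ sweeps. These sweeps use at most $2RnL\le TnL$ bits. Lemma~\ref{chase} and \eqref{small} complete the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{th2}}\label{pth2}

Use part 1 of Theorem~\ref{th1} with parameters $\eta/2$ and $C+1$. Let $d=(\log MB)^{O(C/\eta)}$ bound its dimension for all $n\le MB$, padding with unused coordinates if necessary. Choose $c_0$ so that $M,B\ge4d$, and put
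\[
m=\lfloor M/d\rfloor-1,\qquad N=\lfloor B/(2d)\rfloor,\qquad n=mN.
\]
Then $MB/(8d^2)\le n\le MB$.

Cut the hard chain into $N$ segments of $m$ agents. The decision $\mathbf x_i$ consists of copies of $\mathbf z_{(i-1)m},\dots,\mathbf z_{im}$, padded to dimension $M$. Equating the shared endpoints takes $2d(N-1)\le B$ inequalities. Pad $\mathbf A$ with zero rows, and take $\mathbf b=\mathbf 0$.

For $j\in\{1,2\}$, let $I_{ij}$ be the set of chain agents in segment $i$ that belong to coalition $j$. With $\sigma=(MB)^{-4}$, define
\[
f_{ij}(\mathbf x_i)=\frac\sigma2\|\mathbf x_i\|^2,\qquad
g_{ij}(\mathbf x_i)=\frac1{2M}\sum_{k\in I_{ij}}\ell_k(\mathbf z_{k-1},\mathbf z_k),
\]
where $g_{ij}=+\infty$ outside the cube. Both functions are $\frac12$-Lipschitz on the cube, and $\mathbf x=\mathbf 0$ is feasible. Assumptions~\ref{a1} and \ref{a2} therefore hold.

The zero-cost chain solution shows that the optimum of (P1) is at most $\sigma NM\le\epsilon$. At an $\epsilon$-solution, the unscaled chain costs consequently sum to at most $4M\epsilon$. Identifying the duplicate endpoints adds at most $N\sqrt d\,\epsilon\le B\epsilon$. We obtain a feasible chain point of cost at most $(4M+B)\epsilon\le n^{-\eta/2}$.

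Coalition $j$ can simulate all the agents $(i,j)$. For large $MB$, their messages fit within its allowance in Theorem~\ref{th1}. The number of rounds is therefore at least $n^{1/2-\eta/2}\ge(MB)^{1/2-\eta}$, which proves part 1.

For part 2, apply Lemma~\ref{upper} in all clusters simultaneously, with $D=2M$ and accuracy $\epsilon/N$.

For part 3, each merged cluster minimizes its cost over all coordinates other than its two endpoint states. The result is a convex $2$-Lipschitz function of $2d$ coordinates. After scaling, Lemma~\ref{upper} applies with $D=2dN\le B$ and accuracy $\epsilon/2$. In one more round, the clusters announce their remaining coordinates, rounded finely enough to add at most $\epsilon/2$ to the cost.

The final assertion follows from Lemma~\ref{upper} with $D=2NM\le2MB$. \hfill$\square$

\end{document}
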